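# Quantum Optimal Control via Moment Relaxations: A Sharp Worst-Case Rate, Uniform in the Time Step and the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum optimal control can be solved globally by discretising time, truncating a series for the propagator, and relaxing the resulting polynomial problem to a semidefinite programme of order $r$. We ask how $r$ has to grow when the time step shrinks or the system gains levels, and show that it need not grow at all. Consider a closed system with a fixed number of controls, each amplitude confined to an interval or to two values in $[-1,1]$. Let $L\ge1$ bound the action of the controls, and let $D\ge L^2$ bound their commutators with the drift, multiplied by the squared horizon. For gate fidelities and expectations of observables of norm at most one, the error of the relaxation, apart from truncation, is $O(\min\{L^2/r,\,LD/r^2\})$, uniformly in the numbers of steps and levels. Whenever this minimum is below an absolute constant, the bound is attained up to a constant factor by one two-valued control with prescribed pauses. Strictly within the convergence criterion of the Magnus expansion, we obtain a uniform $O(1/r^2)$ bound for gate synthesis posed in the Lie algebra.

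## 1. Introduction

Shaped pulses drive much of quantum technology. In magnetic resonance, they transfer polarisation between spins. In Chemistry, they select the products of reactions. In quantum computing, they implement gates [1]. In each case, one would like to know how far a given pulse is from the best possible one, which a local search cannot tell.

Marecek and Vala [2] proposed to find out by combining the Magnus expansion, a discretisation of time, and a hierarchy of semidefinite relaxations [3, 4]. Polynomial optimisation has since been applied to pulse design and to certificates of reachability [5–8]. The overall rate of convergence was left open in [2]. Behind it lies a more basic question. Every refinement of the time grid adds variables, and relaxations of a fixed order usually deteriorate as variables are added. *How much does a relaxation of fixed order lose when the time step and the number of levels are arbitrary?*

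In this paper, we determine the worst-case loss up to a constant factor, for a fixed number of controls with separately constrained amplitudes and for objectives such as fidelities. It is
$$\varepsilon(r)=\min\{L^2/r,\ LD/r^2\},\tag{1}$$
with $L$ and $D$ as in (2) below. The lower bound applies once $\varepsilon(r)$ is below an absolute constant, and uses two-valued amplitudes with pauses. The norm of the drift does not appear. For instance, on a spin chain with bounded nearest-neighbour couplings, driven at one end for a time $T\ge1$, the loss is $O(T^3/r^2)$ whatever the length of the chain.

Earlier rates fall into three groups.

(i) For a fixed number of variables, polynomial kernels give $O(1/r^2)$, up to logarithms, on the sphere and the cube [9–11]. The optimal rate $\Theta(1/r^4)$ on the cube has recently been announced, with formal verification [12]. Its constant and its starting order depend on the number of variables and on the degree. On the binary cube, the bounds of [13] concern orders proportional to the number of variables.

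(ii) Rates for occupation-measure relaxations of optimal control [14, 15] concern a different hierarchy, whose variables include the state.

(iii) For dense constraint satisfaction problems of fixed arity, conditioning [16] gives error $O(r^{-1/2})$ independently of the number of variables [17]; see also [18]. This is the closest earlier work. It can be applied to a fixed truncation with two-valued amplitudes, but its constants then depend on the truncation, and it does not use the ordering of time.

Our upper bound borrows the reweighting of pseudo-moments by squares [19], recursion over nested time intervals [20], and Maurey's sampling argument [21]. We combine them in a weak measurement of the controls. Our lower bound joins Grigoriev's knapsack obstruction [22] to the parity obstruction of Grigoriev and Schoenebeck [23, 24].

## 2. The Problem

Let $\hbar=1$, and let $U(u)$ be the propagator over $[0,T]$ of the $N$-level Hamiltonian
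$$H(t)=H_0+\sum_{j=1}^d u_j(t)H_j .$$
Divide $[0,T]$ into $K$ equal steps. On step $k$, the control $u_j$ takes a constant value $u_{jk}\in\Upsilon_{jk}$. Each $\Upsilon_{jk}$ is an interval $[a_{jk},b_{jk}]$ or a pair $\{a_{jk},b_{jk}\}$, with $-1\le a_{jk}\le b_{jk}\le1$. Write $\Upsilon=\prod\Upsilon_{jk}$. In operator norm, we assume only that
$$L\ge\max\Big\{1,\ T\sum_{j=1}^d\|H_j\|\Big\},\qquad D\ge\max\Big\{L^2,\ T^2\sum_{j=1}^d\|[H_0,H_j]\|\Big\}.\tag{2}$$
The value $D=\infty$ is allowed, and leaves the drift unrestricted.

A *test with $q\ge1$ calls* is a function
$$f(u)=\operatorname{Re}\langle\psi'|V_qG_qV_{q-1}\cdots G_1V_0|\psi\rangle .$$
Here $\psi,\psi'$ are unit vectors of the system together with a finite-dimensional ancilla, the $V_i$ are fixed contractions, and each $G_i$ is $U(u)$ or $U(u)^\dagger$. We maximise an *objective*
$$J(u)=\sum_ic_if_i(u)+\sum_{j,k}e_{jk}(u_{jk}),$$
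where the first sum is finite, $c_i\in\mathbb R$, the test $f_i$ has $q_i$ calls, and the running costs $e_{jk}$ are real polynomials of degree at most two. The *weight* $\|J\|$ is $\sum_i|c_i|q_i^{10}$ plus the absolute values of all coefficients of the $e_{jk}$. Examples are in the Supplementary Material. Put $J^*=\max_\Upsilon J$.

Let $g_{jk}=(u_{jk}-a_{jk})(b_{jk}-u_{jk})$. A *functional of order $r$* is a linear functional $\Lambda$ on real polynomials of degree at most $2r$ such that
$$\Lambda(1)=1,\qquad \Lambda(p^2)\ge0\ \ (\deg p\le r),\qquad \Lambda(g_{jk}p^2)\ge0\ \ (\deg p\le r-1),$$
with equality in the last condition when $\Upsilon_{jk}$ is a pair. These are the moment and localising constraints of [3]. They are also those of [4], once the amplitudes are required to commute.

For $2\le m\le2r-2$, let $J^{[m]}$ be the Taylor polynomial of $J$ of degree $m$ at $u=0$, that is, its truncated Dyson series. The relaxation is the semidefinite programme
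$$J_{m,r}=\sup\{\Lambda(J^{[m]}):\ \Lambda\text{ of order }r\}.$$
Truncation will contribute the error
$$\delta_m=\sum_i|c_i|\frac{(q_iL)^{m+1}}{(m+1)!}.$$
We begin with the Dyson series because it converges for every horizon. The Magnus expansion is treated in Corollary 9.

## 3. Notation and Definitions

We rescale time so that $T=1$, and put $\nu=D/L\ge L$. The letters $C,c$ denote positive constants depending only on $d$, unless stated otherwise. We omit tensor-product signs between vectors.

Let $B_j(t)=e^{iH_0t}H_je^{-iH_0t}$, so that $\sum_j\|B_j\|\le L$ and $\sum_j\|B_j'\|\le D$. Let $U_I$ be the propagator of $\sum_ju_j(t)B_j(t)$ over an interval $I$. Since $U=e^{-iH_0}U_{[0,1]}$, we may use $U_{[0,1]}$ in tests. When $I$ consists of whole steps, an *objective on $I$* uses $U_I$, and has running costs only in $I$.

If $I$ has length $\tau$, we write $\ell=L\tau$ and
$$\varepsilon_I(s)=\frac{\ell^2}{s}\min\Big\{1,\frac{1+\nu\tau}{s}\Big\}.$$
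This increases with $\tau$. Moreover, $\varepsilon_I(s/\lambda)\le\lambda^2\varepsilon_I(s)$ for $\lambda\ge1$, and $\varepsilon_I(s)\ge\ell^2/s^2$ for $s\ge1$.

A *controller* $(X,\phi)$ consists of Hermitian operators $X_{jk}$ on a finite-dimensional Hilbert space $\mathcal H$, with spectra in $\Upsilon_{jk}$, and a unit vector $\phi\in\mathcal H$. Replacing $u_{jk}B_j$ by $B_j\otimes X_{jk}$ defines unitaries $U_I(X)$. Taking expectations in $\phi$ then defines $f(X,\phi)$ and $J(X,\phi)$.

The controller has *depth* $\rho$ if, for every word $w$ of length at most $\rho$, the vector $w(X)\phi$ is unchanged when the letters of $w$ are permuted. Define
$$\Gamma(I,\rho)=\sup\big(J(X,\phi)-\max_\Upsilon J\big),$$
over controllers of depth $\rho$ and objectives on $I$ of weight at most one.

A *series* is an expression $F(X)=\sum_kF_k(X)$, where $F_k$ is a sum of words of length $k$ whose coefficients are bounded operators between other Hilbert spaces. All our series are entire under the scaling $X\mapsto zX$. Put
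$$|F|=\max_{|z|=2}\|F(zX)\| .$$
This is submultiplicative, and $|U_I|,|U_I^\dagger|\le e^{2\ell}$. Cauchy's estimate gives
$$\Big\|\sum_{k>t}F_k(X)\Big\|\le2^{-t}|F| .\tag{3}$$
We write $F\equiv G$ if the terms of degree at most $r$ agree when the $X_{jk}$ are replaced by commuting scalars. In that case $F_k(X)\phi=G_k(X)\phi$ for all $k\le\rho$, whenever the controller has depth $\rho\le r$.

## 4. Our Approach

Our starting point is that a feasible point of the relaxation is a quantum device driving the system. This is a truncated Gelfand–Naimark–Segal construction, cf. [4].

**Proposition 1.** *For every functional $\Lambda$ of order $r\ge2$, there is a controller of depth $r-1$ with $\langle\phi|w(X)|\phi\rangle=\Lambda(w)$ for all words of length at most $2r-2$.*

*Proof.* Give the complex polynomials of degree at most $r$ the form $\Lambda(\bar pp')$, and factor out the null vectors. Let $\mathcal H$ be the image of the polynomials of degree at most $r-1$, and let $\phi=1$. Fix $j,k$ and drop these indices. Let $X$ be multiplication by $u$ followed by the orthogonal projection onto $\mathcal H$. It is well defined by Cauchy–Schwarz, and Hermitian. With $x_0=(a+b)/2$,
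$$\|(X-x_0)p\|^2\le\Lambda\big((u-x_0)^2|p|^2\big)\le\tfrac14(b-a)^2\|p\|^2,$$
so the spectrum of $X$ lies in $[a,b]$.

If $\deg p\le r-2$, then $Xp=up$. For a pair, both inequalities are then equalities, so $p$ lies in the sum of the eigenspaces of $a$ and $b$. We may therefore move every other eigenvalue of $X$ to $a$ without changing $Xp$ for such $p$. In either case $w(X)\phi=w$ for words of length at most $r-1$, which gives both claims. ∎

The key observation is that a deep controller can be measured accurately and almost without disturbance. We use von Neumann's model of measurement.

A *pointer of strength $a$* is the real even unit vector $g\in L^2(\mathbb R)$ whose Fourier transform is $a^{-1/2}\cos(\pi p/2a)$ on $[-a,a]$ and zero elsewhere. Let $P$ be the momentum operator, set to zero outside $[-a,a]$. For real $x$,
$$\|P\|\le a,\qquad y\,e^{-ixP}g=e^{-ixP}(y+x)g,\qquad\int yg^2=0,\qquad\int y^2g^2=\frac{\pi^2}{4a^2}.\tag{4}$$

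More generally, a *meter of budget $s$* consists of a measure space $\mathcal Y$, a unit vector $g\in L^2(\mathcal Y)$, and a series $M$ such that $M(X)$ is unitary on $\mathcal H\otimes L^2(\mathcal Y)$ and $|M|\le e^s$. We also write $g$ for the isometry $v\mapsto v\otimes g$. The meter *reads a series $W$ with noise $\sigma$* if there are a function $\widehat W(y)$, with values in matrices on the system and ancilla, and a series $S$, such that
$$\widehat WMg\equiv MS,\qquad\|S(X)-gW(X)\|\le\sigma,\qquad|S|\le e^s.\tag{5}$$
Thus $\widehat W(y)$ is an estimate of $W$ from the outcome $y$.

Meters are combined by taking the product of their spaces, of their vectors, and of their unitaries in any order. Budgets add. Suppose that the $i$th meter reads a unitary $G_i$ with noise $\sigma_i$. Then, for fixed contractions $V_i$, the combination reads $V_nG_n\cdots G_1V_0$ with noise
$$\prod_{i\le n}(1+\sigma_i)-1.\tag{6}$$
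To see this, take $\widehat W=V_n\widehat G_n\cdots\widehat G_1V_0$ and $S=V_nS_n\cdots S_1V_0$, and append the vectors $g$ of any unused meters. The identity in (5) holds because, for scalar amplitudes, each $M_i$ acts only on its own space.

**Proposition 2.** *For every interval $I$, every $s>0$, and $G\in\{U_I,U_I^\dagger\}$, some meter of budget $s$ reads $G$ with noise $\sigma$, where $\sigma^2\le C\varepsilon_I(s)$.*

The proof is in the Supplementary Material. Looking at the outcome of a meter costs depth in proportion to its budget:

**Proposition 3.** *Let $s\ge2$ be an integer, and let $(X,\phi)$ have depth $\rho$, with $5s\le\rho\le r$. Every meter of budget $s$ yields a random unit vector $\phi_y$ such that $(X,\phi_y)$ has depth $\rho-5s$ and the following hold.*

*(a) For every objective on $I$ of weight at most one,*
$$|\mathbb E J(X,\phi_y)-J(X,\phi)|\le C(\ell^2/s^2+4^{-s}).$$

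*(b) Let $Q_y=1-|\phi_y\rangle\langle\phi_y|$. If the meter reads $W$ with noise $\sigma$, where $\|W(X)\|\le1$ and $|W|\le e^s$, then for every unit vector $\psi$,*
$$\mathbb E\|Q_yW\psi\phi_y\|^2\le C(\sigma^2+16^{-s}).$$

*Proof.* Put $\eta=2^{-5s}e^{2s}\le4^{-s}$ and
$$\Phi=\sum_{k\le5s}M_k(X)g\phi\in L^2(\mathcal Y;\mathcal H).$$
By (3), $\|\Phi-Mg\phi\|\le\eta$. Draw $y$ with density $\|\Phi(y)\|^2/\|\Phi\|^2$, and let $\phi_y=\Phi(y)/\|\Phi(y)\|$. This vector is a polynomial in $X$ of degree at most $5s$ applied to $\phi$, which gives the depth.

Let $\|W(X)\|\le1$ and $|W|\le e^s$. Since $WMg\equiv MgW$, the terms of degree at most $5s$ on the two sides agree on $\psi\phi$. Hence (3) gives
$$\|W\psi\Phi-MgW\psi\phi\|\le3\eta.\tag{7}$$
As $Mg$ is an isometry,
$$\mathbb E\langle\psi'\phi_y|W|\psi\phi_y\rangle=\langle\psi'\phi|W|\psi\phi\rangle+O(\eta).$$
This applies to the running cost, for which $|W|\le4$, and to every test with $2q\ell\le s$. Any other test changes by at most $2\le8q^2\ell^2/s^2$. This proves (a).

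By (5), $\widehat W\psi\Phi=\sum_{k\le5s}(MS)_k\psi\phi$, which is within $\eta$ of $MS\psi\phi$. With (7), this gives $\|(W-\widehat W)\psi\Phi\|\le\sigma+4\eta$. Finally $Q_y\widehat W(y)\psi\phi_y=0$, and (b) follows. ∎

## 5. The Constructive Argument

After a measurement, the two halves of a pulse can be driven by independent copies of the controller. Each copy keeps all of the remaining depth. Below, $s$ is an integer exceeding a constant $s_0(d)$, and $5s\le\rho\le r$.

**Proposition 4.** *If a grid point divides $I$ into $I'$ and $I''$, then*
$$\Gamma(I,\rho)\le\Gamma(I',\rho-5s)+\Gamma(I'',\rho-5s)+C\big(\varepsilon_I(s)+4^{-s}\big).$$

*Proof.* Fix a controller and an objective, and write $\varepsilon=\varepsilon_I(s)$. A test with $q$ calls involves a product $F_n\cdots F_1$, with $n=2q$. Each $F_i$ is one of the four unitaries $U_{I'}^{\pm1},U_{I''}^{\pm1}$, multiplied by fixed contractions.

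For each of these unitaries, and each $i$ up to the largest $n$ that occurs, take a meter of budget $s/(8i^2)$ from Proposition 2. Its noise is at most $Ci^2\sqrt\varepsilon$. The combined budget is below $s$, so Proposition 3 provides $\phi_y$. Let $\tilde f(X,\phi_y)$ be the value of a test when $I'$ and $I''$ are driven by separate copies of $(X,\phi_y)$. We claim that
$$\mathbb E|f(X,\phi_y)-\tilde f(X,\phi_y)|\le Cq^{10}(\varepsilon+16^{-s}).\tag{8}$$
This is trivial if $2q\ell>s$ or $n^6\varepsilon>1$, so assume neither. Put
$$a_i=\|Q_yF_i\cdots F_1\psi\phi_y\|,\qquad a'_j=\|Q_yF_j^\dagger\cdots F_n^\dagger\psi'\phi_y\| .$$
By (6), each of these products is read with noise $Cn^3\sqrt\varepsilon$. By Proposition 3(b), the sums $A=\sum a_i$ and $A'=\sum a_j'$ satisfy
$$\mathbb EA^2,\ \mathbb EA'^2\le Cn^2(n^6\varepsilon+16^{-s}).$$

Fix $y$. Let $\bar F_i=\langle\phi_y|F_i|\phi_y\rangle$, a contraction on the system and ancilla. Let $\psi_i=\bar F_i\cdots\bar F_1\psi$ and $\psi_j'=\bar F_j^\dagger\cdots\bar F_n^\dagger\psi'$, with $\psi_0=\psi$ and $\psi'_{n+1}=\psi'$. Induction gives
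$$\|F_i\cdots F_1\psi\phi_y-\psi_i\phi_y\|\le a_1+\dots+a_i .$$
Hence $v_i=Q_yF_i\psi_{i-1}\phi_y$ has norm at most $A$. Likewise, $v_j'=Q_yF_j^\dagger\psi'_{j+1}\phi_y$ has norm at most $A'$.

Insert $1=(1-Q_y)+Q_y$ between consecutive factors, and sort the terms by their first and last $Q_y$. This gives
$$\langle\psi'\phi_y|F_n\cdots F_1|\psi\phi_y\rangle=\langle\psi'|\psi_n\rangle+\sum_{i<j}\langle v_j'|F_{j-1}\cdots F_{i+1}|v_i\rangle .$$
The same expansion holds with two copies of the controller, with the same $\bar F_i$ and the same norms of $v_i$ and $v_j'$. Thus $|f-\tilde f|\le n^2AA'$, which proves (8).

By (8) and Proposition 3(a), there is an outcome $y$ with
$$J(X,\phi)\le\tilde J(X,\phi_y)+C(\varepsilon+4^{-s}).$$
Now regard the second copy of the controller as part of the ancilla. Up to an additive constant, $\tilde J$ becomes an objective on $I'$ of weight at most one. We may therefore replace the first copy by admissible scalar amplitudes, at a loss of at most $\Gamma(I',\rho-5s)$. With these amplitudes fixed, we do the same on $I''$. ∎

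The recursion stops at very short intervals or at single steps.

**Proposition 5.** *(a) For every $I$ consisting of whole steps, $\Gamma(I,\rho)\le\ell^2$, at any depth. (b) If $I$ is a single step, then $\Gamma(I,\rho)\le C(\varepsilon_I(s)+4^{-s})$.*

*Proof.* Let $\bar x_{jk}$ and $\sigma_{jk}^2$ be the mean and variance of $X_{jk}$ in $\phi$. Put $v=K^{-1}\sum\|H_j\|\sigma_{jk}$, summed over $j$ and the steps $k$ in $I$.

View a test as a single evolution of duration $q\tau$, interrupted by contractions. Let $W$ and $\bar W$ denote this evolution for $X$ and for $\bar x$. Their generators differ by $\Delta(t)=\pm i\sum_jB_j\otimes(X_{jk}-\bar x_{jk})$, where $k$ is the step being traversed. Two applications of Duhamel's formula give, with the time arguments of the evolutions suppressed,
$$W-\bar W=\int\bar W\Delta(t)\bar W\,dt+\iint_{t_1<t_2}\bar W\Delta(t_2)W\Delta(t_1)\bar W\,dt_1dt_2 .$$
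Since $\bar W$ does not act on $\mathcal H$, the first term has expectation zero in $\phi$. In the second term, each $\Delta$ acts directly on $\phi$. Therefore $|f(X,\phi)-f(\bar x)|\le q^2v^2/2$.

Now give every $X_{jk}$ its own copy of $(\mathcal H,\phi)$. This preserves the means, the variances and the running costs. The operators now commute, so the new value is an average of $J$ over $\Upsilon$. Consequently,
$$J(X,\phi)\le\max_\Upsilon J+v^2.\tag{9}$$
Since $v\le\ell$, this proves (a).

For (b), take $d$ pointers of strength $s/2d$ and $M=\prod_je^{-iX_{jk}P_j}$. By (4), this meter has budget $s$ and reads $X_{jk}$ with noise $\pi d/s$, using $\widehat W=y_j$ and $S=(X_{jk}+y_j)g$. By Proposition 3(b), the variances in $\phi_y$ have expectation at most $C/s^2$. Apply (9) to $\phi_y$, average, and use Proposition 3(a). ∎

| Step | Object | Loss per unit weight |
|---|---|---|
| 1. Realise the moments | Controller of depth $r-1$ | Truncation only |
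| 2. Measure and split | Two copies, each $5s$ shallower | $C(\varepsilon_I(s)+4^{-s})$ |
| 3. Recurse | At most $2^i$ intervals at level $i$ | $C2^{-i/3}\varepsilon(r)$, plus exponentially small terms |
| 4. Sample the amplitudes | Admissible pulse | $C\varepsilon(r)$ |

*Table 1. From a feasible point of the relaxation to a pulse.*

## 6. Main Result

**Theorem 6.** *Assume (2) and $r\ge2$. There is a constant $C$, depending only on $d$, such that every objective and every controller of depth $r-1$ satisfy*
$$J(X,\phi)\le J^*+C\|J\|\varepsilon(r).\tag{10}$$
*Consequently, for all $N$, all $K$, and $2\le m\le2r-2$,*
$$-\delta_m\ \le\ J_{m,r}-J^*\ \le\ \delta_m+C\|J\|\min\Big\{\frac{L^2}{r},\frac{LD}{r^2}\Big\}.$$

*Proof.* We may assume $\|J\|=1$. Since $\varepsilon(r)\ge L^2/r^2\ge r^{-2}$, inequality (10) is trivial for bounded $r$, so in proving it we take $r$ large. There are four steps.

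First, we bisect $[0,1]$ repeatedly at grid points, as evenly as possible. We stop at single steps or at level $i_*=\lceil2\log_2r\rceil$. An interval at level $i\ge1$ has at most $\lceil K/2^i\rceil$ steps. Its parent has at least two, so $K>2^{i-1}$. Hence every interval at level $i$ has length $\tau\le3\cdot2^{-i}$.

Second, we assign to level $i$ the budget $s_i=\lfloor2^{-i/3}r/30\rfloor$. Then $\sum_i5s_i\le r-1$, so the depth suffices along every branch. Also $s_i\ge2^{-i/3}r/60\ge cr^{1/3}\ge s_0$ for $i\le i_*$.

Third, we add up the losses in Propositions 4 and 5. At level $i$,
$$\varepsilon_I(s_i)\le2\tau^2(r/s_i)^2\varepsilon(r)\le C2^{-4i/3}\varepsilon(r).$$
There are at most $2^i$ intervals at that level, so these terms sum to at most $C\varepsilon(r)$. The terms $4^{-s_i}$ sum to at most $Cr^24^{-cr^{1/3}}\le Cr^{-2}$. By Proposition 5(a), level $i_*$ contributes at most $9L^22^{-i_*}\le9L^2/r^2$. This proves (10).

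Finally, for real $z$, all propagators of $zX$ are unitary. By Duhamel's formula, the derivative of order $m+1$ of $z\mapsto f(zX,\phi)$ is then at most $(qL)^{m+1}$ in absolute value. For the controller of Proposition 1, Taylor's theorem gives
$$|\Lambda(J^{[m]})-J(X,\phi)|\le\delta_m.\tag{11}$$
Together with (10), this is the upper bound. For the lower bound, let $\Lambda$ be evaluation at a maximiser of $J$. ∎

The bound cannot be improved in any of the three parameters.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $L\ge1$, $L^2\le D\le\infty$, and $\varepsilon(r)\le c$. Then there is an instance satisfying (2), with $d=1$, with each $\Upsilon_{1k}$ equal to $\{-1,1\}$ or $\{0\}$, and with $J$ a single test with one call, such that*
$$J_{m,r}-J^*\ge c\,\varepsilon(r)-\delta_m\qquad(2\le m\le2r-2).$$
*If $r\ge L^2$, the same holds with $[-1,1]$ in place of $\{-1,1\}$, once the running cost $K^{-1}\sum_ku_{1k}^2$ is added to $J$.*

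In these instances $K$ is proportional to $r$, so there is no conflict with the rate $1/r^4$ of [12] for a fixed number of variables.

For amplitudes in fixed intervals, Theorem 6 gives an overall rate of the kind sought in [2], with three separate sources of error.

**Corollary 8.** *Let $\Upsilon_{jk}=\Upsilon_j$ be intervals independent of $k$, and let $J$ be a single test with $q$ calls. Let $J^*_\infty$ be its supremum over all measurable controls with $u_j(t)\in\Upsilon_j$. Under (2), for $2\le m\le2r-2$,*
$$|J_{m,r}-J_\infty^*|\le\frac{2qD}{K}+\frac{(qL)^{m+1}}{(m+1)!}+Cq^{10}\frac{LD}{r^2}.$$

For fixed $d,q,L$ and finite $D$, accuracy $\epsilon$ is thus reached with $K=O(1/\epsilon)$ steps at order $r=O(\epsilon^{-1/2})$.

One can also compare generators instead of gates, as proposed in [2] and implemented in [6]. Let $\Omega^{[m]}(u)$ be the sum of the first $m$ terms of the Magnus expansion of $U(u)$.

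**Corollary 9.** *Suppose that $T\sum_{j=0}^d\|H_j\|\le\theta$ with $0<\theta<\pi$. Let $\Omega^*$ be anti-Hermitian with $\|\Omega^*\|\le\pi$, and let $r\ge m+1\ge2$. Then*
$$\Big|\inf_{\Lambda\text{ of order }r}\Lambda\Big(\tfrac1N\|\Omega^{[m]}-\Omega^*\|_F^2\Big)-\min_\Upsilon\tfrac1N\|\log U-\Omega^*\|_F^2\Big|\le C\Big(\frac1{r^2}+\Big(\frac{2\theta}{\pi+\theta}\Big)^m\Big),$$
*where $\log$ is the principal logarithm and $C$ depends only on $d$ and $\theta$.*

Theorem 7 and both corollaries are proved in the Supplementary Material.

## 7. Conclusions

For a fixed number of controls with separately constrained amplitudes, the worst-case accuracy of the relaxation is governed by the action of the controls and by their commutators with the drift. The time step and the number of levels do not enter. They still affect the cost: the programme has size $(dK+1)^{O(r)}$, and computing its coefficients involves the $N$-level system.

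We have not determined whether interval constraints without a running cost allow a faster uniform rate. Nor have we treated constraints that couple different steps, such as limits on the slew rate. The exponent ten in the weight and the dependence on $d$ have not been optimised.

## Supplementary Material

### A. Functionals

The expectation $\langle\psi|U^\dagger OU|\psi\rangle$ of an observable with $\|O\|\le1$ is a test with two calls. This covers transition probabilities and leakage, and extends to mixed initial states by purification.

Let $\psi$ be maximally entangled with an $N$-level ancilla, and let $U^*$ be a target gate. Then $N^{-1}\operatorname{Re}\operatorname{tr}(U^{*\dagger}U)=\operatorname{Re}\langle\psi|U^{*\dagger}U|\psi\rangle$ has one call, and $N^{-1}\|U-U^*\|_F^2$ is an affine function of it. The gate fidelity $N^{-2}|\operatorname{tr}(U^{*\dagger}U)|^2$ has two calls, with $O$ the projection onto $U^*\psi$. The energy $K^{-1}\sum u_{jk}^2$ has weight $d$.

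### B. Meters

We prove Proposition 2 for $G=U_I$. For the adjoint, reverse the products and conjugate the coefficients. Put $\ell_0=(24d)^{-3/2}$, and assume at first that $\ell\le\ell_0$.

*From expansions to meters.* Suppose that we have a finite sum
$$Z=\sum_\alpha A_\alpha\otimes\chi_\alpha(X),\qquad\mathbb EZ\equiv G-1 .$$
Here $\chi_\alpha$ is homogeneous of degree $k_\alpha$, and $\chi_\alpha(X)$ is a Hermitian contraction. The pairs $(A_\alpha,\chi_\alpha)$ may depend on a point of a finite probability space, but $k_\alpha$ and $\|A_\alpha\|$ do not.

Let $\mathcal Y$ be the product of that probability space and one real line for each $\alpha$. Let $g$ be a product of pointers of strengths $s_\alpha$. Define
$$M=\prod_\alpha e^{-i\chi_\alpha(X)P_\alpha},\qquad\widehat G=1+\sum_\alpha y_\alpha A_\alpha,\qquad S=\Big(G+Z-\mathbb EZ+\sum_\alpha y_\alpha A_\alpha\Big)g .$$
By (4), $\widehat GMg\equiv MS$ and $g^\dagger S=G$. The $y_\alpha$ are independent and centred under $g^2$, so
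$$\log|M|\le\sum_\alpha2^{k_\alpha}s_\alpha,\qquad\|S-gG\|^2\le\big\|\mathbb E(Z-\mathbb EZ)^\dagger(Z-\mathbb EZ)\big\|+\frac{\pi^2}4\sum_\alpha\frac{\|A_\alpha\|^2}{s_\alpha^2}.\tag{12}$$
We give two choices of $Z$ for each integer $n\ge1$.

*Sampling.* The Dyson term of degree $k$ is $\sum_wA_w\otimes w(X)$, with $a_k:=\sum_w\|A_w\|\le\ell^k/k!$. For each $1\le k\le r$ with $a_k>0$, draw $n$ independent words with probabilities $\|A_w\|/a_k$. To a drawn word $w$ assign
$$\chi_\alpha=\tfrac12(w+w^\dagger),\qquad A_\alpha=\frac{a_k}{n}\frac{A_w}{\|A_w\|},\qquad s_\alpha=4^{-k}.$$
Then $\mathbb EZ\equiv G-1$ and $|Z|\le e^2$. By independence, the first term of the noise bound in (12) is at most $\sum_ka_k^2/n$. The second is at most $C\sum_k16^ka_k^2/n$. Therefore
$$|M|\le e^n,\qquad|S|\le C,\qquad\|S-gG\|^2\le C\ell^2/n.\tag{13}$$

*Haar expansion.* Suppose in addition that $\nu\tau\le1$. On $I$, expand $B_j(t)=\sum_ah_a(t)B_{j,a}$ in the Haar functions, including the constant one, normalised to take the values $0,\pm1$. Let $\lambda_a\tau$ be the length of the support of $h_a$. Since $D\tau\le L$, we have $\|B_{j,a}\|\le L\lambda_a$, and the expansion converges absolutely and uniformly. Also
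$$\sum_a\lambda_a^{4/3}=1+\sum_{i\ge0}2^{-i/3}<6.$$

Substitute this expansion into the Dyson terms of degree $1\le k\le r$. Each index $\alpha=(j_1,a_1,\dots,j_k,a_k)$ contributes a matrix times
$$\int_{t_1<\dots<t_k}h_{a_k}(t_k)X_{j_k}(t_k)\cdots h_{a_1}(t_1)X_{j_1}(t_1)\,dt,$$
where $X_j(t)$ is the operator of the step containing $t$. This integral has norm at most $\prod_i\tau\lambda_{a_i}$. Let $\chi_\alpha$ be its Hermitian part divided by that number. The corresponding coefficient has $\|A_\alpha\|\le\prod_i\ell\lambda_{a_i}^2$, so
$$\sum_\alpha2^{k_\alpha}\|A_\alpha\|^{2/3}\le\sum_{k\ge1}(12d\ell^{2/3})^k\le24d\ell^{2/3}.$$

This sum can be made finite. For scalar amplitudes, its tails are polynomials of degree at most $r$, without constant term, that tend to zero uniformly on $[-1,1]^{dK}$. Replace a sufficiently distant tail by its boundedly many monomials, each represented by the Hermitian part of a word. The bound becomes $25d\ell^{2/3}$.

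Discard zero coefficients and take $s_\alpha=n\|A_\alpha\|^{2/3}/(25d\ell^{2/3})$. As $Z$ is deterministic, (12) gives
$$|M|\le e^n,\qquad|S|\le C,\qquad\|S-gG\|^2\le C\ell^2/n^2.\tag{14}$$

*Arbitrary intervals.* Cut $I$ into $p$ equal blocks, not necessarily at grid points, and combine their meters. Write $S_i=g_iG_i+R_i$, with $\|R_i\|\le\sigma_i$. Since $g_i^\dagger R_i=0$, we have $S_i^\dagger S_i=1+R_i^\dagger R_i$. The product $S=S_p\cdots S_1$ satisfies $g^\dagger S=G$, so
$$\|S-gG\|^2=\|S^\dagger S-1\|\le\prod_i(1+\sigma_i^2)-1.\tag{15}$$
If $s\ge C_0p$, for a suitable $C_0(d)\ge1$, the choice $n=\lfloor s/p\rfloor$ makes both $|M|$ and $|S|$ at most $e^s$.

Let $p_1=\lceil(1+\ell)/\ell_0\rceil$ and $p_2=\lceil(1+\nu\tau)/\ell_0\rceil\ge p_1$.

- If $s\ge C_0p_2$, use (14) on $p_2$ blocks. Then $\sum\sigma_i^2\le C\ell^2p_2/s^2\le C\varepsilon_I(s)$.
- If $C_0p_1\le s<C_0p_2$, use (13) on $p_1$ blocks. Then $\sum\sigma_i^2\le C\ell^2/s\le C\varepsilon_I(s)$.

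In either case, (15) finishes the proof provided that $\sum\sigma_i^2\le1$.

If that sum exceeds one, or if $s<C_0p_1$, then $\varepsilon_I(s)\ge c\min\{\ell^2,1\}$. In this case take $\mathcal Y$ to be a point and $M=\widehat G=S=1$. The noise is $\|G-1\|\le\min\{\ell,2\}$. ∎

### C. Discretisation

*Proof of Corollary 8.* Replace a measurable control $u$ by its averages $\bar u$ over the steps, which are admissible. On a step starting at $t_0$, each of the two propagators is within $L^2/2K^2$ of its first-order Dyson approximation. The two approximations differ by
$$\Big\|\int\sum_j(u_j-\bar u_j)\big(B_j(t)-B_j(t_0)\big)dt\Big\|\le\frac D{K^2}.$$
Summing over the steps gives $\|U(u)-U(\bar u)\|\le2D/K$. Hence $0\le J_\infty^*-J^*\le2qD/K$, and Theorem 6 applies. ∎

### D. Magnus Expansion

*Proof of Corollary 9.* We first bound the tail of the expansion uniformly in the dimension, using the angle argument of Moan and Niesen [25].

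Fix a controller. Let $U_z$ be the propagator of $z\big(H_0\otimes1+\sum_jH_j\otimes X_j(t)\big)$, for complex $|z|\le\theta'/\theta$, where $\theta'=(\pi+\theta)/2$. A solution $w(t)$ starting at a unit vector $v$ has $\int\|w'\|/\|w\|\le\theta'$. Thus $\|U_zv\|\in[e^{-\pi},e^\pi]$, and the real angle between $v$ and $U_zv$ is at most $\theta'$. It follows that
$$\|(U_z+\lambda)v\|\ge(e^{-\pi}+\lambda)\cos(\theta'/2)\qquad(\lambda\ge0).$$
Hence
$$\log U_z=\int_0^\infty(U_z-1)(U_z+\lambda)^{-1}\frac{d\lambda}{1+\lambda}$$
is analytic on this disc, with a bound depending only on $\theta$. Its Taylor coefficients are the Magnus terms. By Cauchy's estimate,
$$\|\Omega^{[m]}(X)-\log U(X)\|\le C(\theta/\theta')^m.\tag{16}$$

Let $\psi$ be maximally entangled, and take the controller of Proposition 1. Since $2m\le2r-2$, the value of $\Lambda$ in the corollary is $\|(\Omega^{[m]}(X)-\Omega^*)\psi\phi\|^2$. By (16), this is within $C(\theta/\theta')^m$ of
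$$\|(\log U(X)-\Omega^*)\psi\phi\|^2=\operatorname{Re}\langle\psi\phi|-(\log U)^2+2\Omega^*\log U-\Omega^{*2}|\psi\phi\rangle .$$

The spectrum of $U(X)$ lies in $\{e^{ix}:|x|\le\theta\}$. Extend $x$ and $x^2$ from $[-\theta,\theta]$ to smooth $2\pi$-periodic functions. Their Fourier series express $\log U$ and $(\log U)^2$ as sums $\sum_na_nU^n$ with $\sum_n|a_n|(1+|n|)^{10}\le C$. Up to a constant, the last display is therefore a uniform limit of objectives of weight at most $C$.

Apply (10) to the negatives of these objectives, with $L=\pi$ and $D=2\pi^2$. This gives one inequality. Point evaluations and (16) give the other. ∎

### E. One Qubit

The commutation relations between the amplitudes cannot be omitted. Take $H_0=0$, $H_1=\sigma_z$, $T=\pi$, $K=2$, and amplitudes $\pm1$. Then $U(u)=-u_1u_2$, so the test $\operatorname{Im}\langle\psi|U|\psi\rangle$ vanishes on $\Upsilon$. The controller $X_1=\sigma_x$, $X_2=\sigma_y$, $\phi=|0\rangle$ gives $U(X)=i\,1\otimes\sigma_z$, and the value one.

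### F. The Lower Bound

We prove Theorem 7. All constants in this section are absolute. The integers $n$ and $b$ are assumed to exceed suitable constants $n_0$ and $b_0$.

*An integer system.* We use the standard existence of bipartite expanders, obtained from random biregular graphs [26]. There is $\alpha>0$ such that, for all large $n$, some $2n\times n$ zero-one matrix $E$ has row sums at most $8$, column sums at most $16$, and the following property: any $k\le\alpha n$ rows meet at least $6k$ columns. At least $4k$ of these columns are then met exactly once. Let $A=[\,E\mid2\cdot\mathrm{Id}\,]$, of size $2n\times3n$.

For a point of a torus $(\mathbb R/\mathbb Z)^k$, let $\|\cdot\|$ denote the Euclidean distance to zero. We claim that
$$\|\theta\|\le\tfrac14\sqrt{\alpha n}\quad\Longrightarrow\quad\|\theta\|\le4\|A^{\mathsf T}\theta\|.\tag{17}$$
Write $\theta=x/2+\theta'$, with $x\in\{0,1\}^{2n}$ and $|\theta_i'|\le1/4$. Then $\|2\theta\|=2\|\theta'\|$, and $x$ has $k\le\alpha n$ ones. The operator norm of $E$ is below $12$, so
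$$\sqrt k\le\|E^{\mathsf T}x/2\|\le\|E^{\mathsf T}\theta\|+12\|\theta'\| .$$
Now $\|\theta\|\le\sqrt k/2+\|\theta'\|$ gives (17).

Take $3n$ blocks of $2b$ amplitudes $\pm1$. Let $z_a(u)\in\mathbb Z\cap[-b,b]$ be half the sum of block $a$, and let $\mathbb E$ denote the uniform average over $u$. Put $\gamma=\min\{\sqrt\alpha/8,1/10\}$. For $\beta\in\{-1,0,1\}^{2n}$, define
$$W_\theta(u)=e^{2\pi i\theta\cdot(Az(u)-\beta)},\qquad\Theta=\{\theta:\|\theta\|\le\gamma\sqrt n\},\qquad w(u)=\int_\Theta W_\theta(u)\,d\theta .$$
The integral over the whole torus would be the indicator of $Az=\beta$. As in the circle method, we keep only the arc around zero. The function $w$ is real, with $|w|\le1$, and
$$\mathbb EW_\theta=e^{-2\pi i\theta\cdot\beta}\prod_a\cos^{2b}\big(\pi(A^{\mathsf T}\theta)_a\big),\qquad|\mathbb EW_\theta|\le e^{-\pi^2b\|A^{\mathsf T}\theta\|^2}.\tag{18}$$

*Positivity.* We show that there are $\kappa,c_1>0$ such that, with $\eta=e^{-c_1nb}$, every real polynomial $p$ of degree at most $\kappa nb$ satisfies
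$$\mathbb E[wp^2]\ge-2\eta\,\mathbb E[p^2].\tag{19}$$

Identify functions of $u$ with states of $6nb$ qubits. A multilinear monomial is a product of states $|\pm\rangle$, with one $|-\rangle$ for each of its variables. Put $\xi=A^{\mathsf T}\theta$. Up to a phase, multiplication by $W_\theta$ applies $e^{i\pi\xi_a\sigma_z}$ to every qubit of block $a$.

In each block, measure $\sigma_x$ on $b$ qubits and $\sigma_y$ on the other $b$. The empirical means form a vector $v\in\mathbb R^{6n}$. For the state $W_\theta1$, its expectation $v_0$ has the components $(\cos2\pi\xi_a,-\sin2\pi\xi_a)$. Define an estimate $\hat\xi$ by moving each pair of means to a nearest point of the unit circle. Then $\|\hat\xi-\xi\|\le\|v-v_0\|/2$.

Consider the state obtained by applying $W_\theta$ to a monomial of degree at most $\kappa nb$. The mean of $v$ differs from $v_0$ by at most $2$ in each coordinate and by at most $2\kappa n$ in the $\ell^1$ norm. The Euclidean distance is thus at most $2\sqrt{\kappa n}$, which is at most $\gamma\sqrt n/8$ for small $\kappa$.

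The coordinates of $v$ are independent. By Hoeffding's lemma, each centred coordinate $\zeta$ is subgaussian with variance proxy $1/b$, so $e^{b\zeta^2/4}$ has expectation at most $\sqrt2$. Markov's inequality gives
$$\Pr\big(\|\hat\xi-\xi\|>\gamma\sqrt n/8\big)\le8^ne^{-\gamma^2nb/256}.$$
For a general $p$ with $\mathbb E[p^2]=1$, Cauchy–Schwarz multiplies this bound by at most the number of monomials, which is at most $(6e/\kappa)^{\kappa nb}$. For small $\kappa$ and large $b$, the result is at most $\eta^2$, with a suitable $c_1$.

Let $a_\theta(o)$ be the amplitude of the measurement outcome $o$ in the state $W_\theta p$. Put
$$\mathcal T_o=\{\theta:\|A^{\mathsf T}\theta-\hat\xi(o)\|\le\gamma\sqrt n/8\},\qquad\tilde a_\theta(o)=a_\theta(o)\mathbf 1_{\mathcal T_o}(\theta).$$
We have shown that $\|a_\theta-\tilde a_\theta\|\le\eta$.

On $\mathcal T_o$, the relation $\theta-\theta'\in\Theta$ is an equivalence relation. Indeed, by (17), two points of $\mathcal T_o$ within $2\gamma\sqrt n$ of each other are within $\gamma\sqrt n$. This plays the role of the equivalence of monomials in [23, 24]. There are finitely many classes, by compactness. Therefore
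$$\mathbb E[wp^2]=\iint\mathbf 1_\Theta(\theta-\theta')\langle a_{\theta'}|a_\theta\rangle\,d\theta\,d\theta'\ge-2\eta+\sum_o\ \sum_{\text{classes }\mathcal C\subset\mathcal T_o}\Big|\int_{\mathcal C}a_\theta(o)\,d\theta\Big|^2,$$
which proves (19).

*The right-hand side.* Let $\mu_\beta=\mathbb Ew$. By (18), $|\mu_\beta|\le\mu_0$. On the cube $|\theta_i|\le1/2b$, which lies in $\Theta$, every factor $\cos^{2b}$ in (18) is at least $1/2$. Hence $\mu_0\ge8^{-n}b^{-2n}$.

Choose the entries of $\beta$ independently, equal to $0$ with probability $3/5$ and to each of $\pm1$ with probability $1/5$. The average of $e^{-2\pi i\theta\cdot\beta}$ is
$$\prod_i\frac{3+2\cos2\pi\theta_i}{5}\ge e^{-16\|\theta\|^2},$$
which is at least $(4/5)^n$ on $\Theta$. So the average of $\mu_\beta$ is at least $(4/5)^n\mu_0$.

Call $\beta$ *bad* if $Az-\beta$ has fewer than $\alpha'n$ odd entries for some $z\in\mathbb Z^{3n}$. Modulo two, $Az$ takes at most $2^n$ values. For a small constant $\alpha'>0$, the probability of a bad $\beta$ is thus at most
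$$2^n(3/5)^{2n}\sum_{k\le\alpha'n}\binom{2n}{k}\le(3/4)^n .$$
We can therefore fix a $\beta$ that is not bad and has
$$\mu_\beta\ge\big((4/5)^n-(3/4)^n\big)\mu_0\ge b^{-3n}.$$
For any function $p$ of $u$, define
$$\Lambda(p)=\frac{\mathbb E[(w+2\eta)p]}{\mu_\beta+2\eta},\qquad\text{so that}\qquad|\Lambda(p)|\le3b^{3n}\max|p|.\tag{20}$$
By (19), this is a functional of order $r$ whenever $r\le\kappa nb$.

*The gap.* For $0<h\le1/(11b)$, let
$$f(u)=\prod_{i=1}^{2n}\cos\big(h(Az(u)-\beta)_i\big).$$
All the angles lie in $[-1,1]$, and at least $\alpha'n$ of them are at least $h$ in absolute value. Hence
$$\max f\le e^{-\alpha'nh^2/2}.\tag{21}$$

On the other hand, $f$ is the average of $W_\vartheta$ over $\vartheta\in\{\pm h/2\pi\}^{2n}$, and $\|\vartheta\|\le\gamma\sqrt n/2$. We have $\mathbb E[wW_\vartheta]=\int_{\Theta+\vartheta}\mathbb EW_\theta\,d\theta$. The symmetric difference of $\Theta$ and $\Theta+\vartheta$ lies in the shell $\gamma\sqrt n/2\le\|\theta\|\le2\gamma\sqrt n$. There, $|\mathbb EW_\theta|\le e^{-cnb}$ by (17) and (18). For large $b$, it follows that
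$$\Lambda(f)\ge1-b^{3n}(e^{-cnb}+4\eta)\ge1-e^{-c'nb}.\tag{22}$$

*The control system.* Divide $[0,1]$ into $6n$ segments of $2b$ steps, so that $K=12nb$. The segments are alternately pauses, on which the amplitude is $0$, and the $3n$ blocks above. Extend $\Lambda$ by setting the amplitudes in the pauses to zero.

On $2n$ qubits, let $B(t)=\lambda\sum_iA_{ia}\sigma_z^{(i)}$ during block $a$, where $\lambda=6nbh$. Interpolate linearly during the pauses, so that $B$ is continuous and $1$-periodic. Then $\|B\|\le16\lambda$ and $\|B'\|\le192\lambda n$. The propagator of $u(t)B(t)$ is $\exp\big(-ih\sum_i(Az)_i\sigma_z^{(i)}\big)$. Its matrix element between
$$\psi=|+\rangle^{\otimes2n}\qquad\text{and}\qquad\psi'=\exp\Big(-ih\sum_i\beta_i\sigma_z^{(i)}\Big)\psi$$
is exactly $f$.

Put $\nu'=\min\{D/L,r\}$, so that $\varepsilon(r)=L^2\nu'/r^2$. If $\varepsilon(r)$ is small enough, then $r$ is large, $r\ge e^2L$, and $\nu'\ge L$. Choose
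$$n=\max\{n_0,\lfloor c_2\nu'\rfloor\},\qquad b=\lceil r/(\kappa n)\rceil,\qquad\lambda=c_3L .$$
Here $c_2$ is small enough that $b\ge b_0$. Then $n$ is comparable to $\nu'$, and $nb$ to $r$. A small $c_3$ therefore ensures $\|B\|\le L$, $\|B'\|\le D$ and $h\le1/(11b)$. Moreover, $nh^2$ is comparable to $\varepsilon(r)$.

We have $|f-f^{[r]}|\le\delta_r\le e^{-r}$ on $\Upsilon$, and $b^{3n}\le e^{r/2}$ when $b_0$ is large. By (20)–(22),
$$\Lambda(f^{[r]})-\max_\Upsilon f\ge c\,\varepsilon(r)-Ce^{-c'r}.\tag{23}$$

It remains to remove the time dependence, for which we use Howland's clock [27]. Adjoin $L^2(\mathbb R/\mathbb Z)$, with $H_0=-i\,d/dx$ and $H_1=B(x)$. In the interaction picture, the coupling is $B(x+t)$. In both $\psi$ and $\psi'$, take as the clock state a normalised trigonometric polynomial concentrated near $x=0$. This reproduces $f$ and $f^{[r]}$ on the finite set $\Upsilon$ as accurately as we wish.

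Now compress $H_0$ and $H_1$ to the Fourier modes $|k|\le k_0$. The projection commutes with $H_0$, so $\|H_1\|\le L$ and $\|[H_0,H_1]\|\le D$ still hold. As $k_0\to\infty$, every Dyson term converges strongly, by dominated convergence, and the series converges uniformly in $k_0$. Absorbing $e^{-iH_0}$ into $\psi'$, we obtain a finite-dimensional instance of Section 2 that satisfies (23) with a smaller $c$.

For this instance, (11) gives $\Lambda(f^{[m]})\ge\Lambda(f^{[r]})-\delta_m-\delta_r$. The exponentially small terms are negligible against $\varepsilon(r)\ge r^{-2}$. This proves the first assertion.

Finally, suppose that $r\ge L^2$. Since $K\ge r$, we have $|\partial^2f/\partial u_k^2|\le(L/K)^2\le2/K$. Hence $f+K^{-1}\sum_ku_k^2$ is convex in each amplitude, and its maximum over the box is attained at a vertex. The running cost equals $1/2$ at every vertex and under $\Lambda$. As $\Lambda$ also satisfies the interval constraints, the same gap remains. ∎
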